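# THE WORST CASE OF THE CYCLIC HEURISTIC FOR VEHICLE ROUTING WITH STOCHASTIC DEMAND

Claude

*Autonomous unpublished manuscript*

The cyclic heuristic of Bertsimas (1992) builds an a priori sequence by choosing the best starting customer on a traveling salesman tour. With an optimal tour and identically distributed independent demands, its guarantee tends to 2. For nonidentical demands the best known guarantee is 3. We determine its exact asymptotic ratio, meaning the worst case ratio as the largest distance from the depot becomes negligible relative to the optimal cost. Given an optimal tour, this ratio is 5/2 for independent demands and 11/4 for arbitrarily dependent demands. The lower bound of 5/2 holds in the Euclidean plane with a single random customer. The ratio is at most 23/8 on every instance, whereas following the tour without rotating it has worst case ratio exactly 3. Finally, cutting the tour in several places and permuting the pieces restores an asymptotic guarantee of 2 for all demand distributions.

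---

A vehicle of capacity $Q$ must collect random demands from $n$ customers. In the a priori approach of Bertsimas (1992), it leaves the depot empty, visits the customers in a fixed sequence, and returns to unload whenever it is full. The planner chooses only the sequence, with the aim of minimizing the expected distance traveled.

The cyclic heuristic takes a traveling salesman (TSP) tour, evaluates its $n$ rotations, and keeps the best. When demands are independent and identically distributed, averaging over the rotations spreads the returns to the depot evenly among the customers. Bertsimas's Proposition 3 then gives, for an optimal tour, a ratio of at most $2+\rho$. Here $\rho$ is the length of a round trip to the farthest customer, divided by the optimal expected cost. For nonidentical demands he obtained the ratio $Q+1$, conjectured that a constant is possible, and posed the search for tighter bounds as an open problem.

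### Main Results

The *asymptotic ratio* of a heuristic is the limit, as $t\downarrow0$, of its worst ratio over instances with $\rho\le t$. Starting from an optimal TSP tour, we obtain the following values.

| Sequence | Demands | Asymptotic ratio |
|---|---|---|
| The tour itself | deterministic, independent or dependent | exactly $3$ |
| Best rotation | arbitrarily dependent | exactly $11/4$ |
| Best rotation | independent | exactly $5/2$ |
| Permuted pieces of the tour | arbitrarily dependent | at most $2$ |

Thus the factor 2 for the cyclic heuristic does not extend to nonidentical demands. For independent demands, the worst ratio exceeds $5/2$ by an amount between $\Omega(\rho^{1/2})$ and $O(\rho^{1/8})$ as $\rho\to0$. On every instance the ratio is at most $23/8$.

### Brief Review of Earlier Work

Averaging over partitions of a tour is due to Haimovich and Rinnooy Kan (1985), and Li and Simchi-Levi (1990) gave tight examples for deterministic tour partitioning. Blauth, Traub and Vygen (2023) showed that its difficult instances have clusters of demand close to $Q$ at the far ends of their trips. Our examples share that shape.

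The closest work is that of Gupta, Nagarajan and Ravi (2012). They proved Bertsimas's conjecture, with ratio $1+2\alpha$ for an $\alpha$-approximate tour. For independent demands we lower this to $1+3\alpha/2$ asymptotically, and show that the new value is exact when $\alpha=1$.

The same authors obtained the ratio $1+\alpha$ by giving the vehicle a random initial load. Zhao and Xiao (2026) improved that ratio to 2 by constructing a different tour, and proved a matching lower bound for fixed-order policies against the adaptive optimum. Both algorithms control the initial load, which Bertsimas's model does not permit. Bertazzi and Secomandi (2020) bounded the benefit of another such freedom, preventive restocking. Our lower bounds compare the heuristic with the best a priori sequence under the same rules.

Section 1 fixes the notation. Section 2 bounds the cost of a rearranged tour by a sum over intervals of customers. Section 3 constructs the examples, and Section 4 proves the upper bounds. The last section lists open questions.

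## 1. DEFINITIONS AND NOTATION

The depot is node 0 and the customers are $1,\dots,n$. The distances $d(i,j)$ are symmetric and satisfy the triangle inequality. Put $r_i=d(0,i)$ and $r=\max_i r_i>0$. The demand $D_i$ takes values in $\{0,\dots,Q\}$. Independence is assumed only where stated.

We use Bertsimas's Strategy **a**, in which every customer is visited. A *fill* occurs at customer $i$ if the cumulative demand reaches or passes a new multiple of $Q$ there. Passing the multiple causes a round trip of length $2r_i$. Reaching it exactly causes a detour of length $r_i+r_j-d(i,j)$, where $j$ is the next node and $r_0=0$. In both cases the extra distance lies in $[0,2r_i]$. Strategy **b** differs only in skipping customers with zero demand.

Let $C(\nu)$ be the expected distance traveled under a sequence $\nu$, and let $\mathrm{OPT}=\min_\nu C(\nu)$. The given tour is $\tau=(0,1,\dots,n,0)$, of length $L$. The cyclic heuristic has cost

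$$C_H=\min_i C\big((0,i,\dots,n,1,\dots,i-1,0)\big).$$

We write $\rho=2r/\mathrm{OPT}$ and $\varepsilon=2r/L$. Both are at most 1.

Let $W_t=Q^{-1}\sum_{i:r_i>t}D_i$, and define

$$R=\frac2Q\sum_i r_iE[D_i]=2E\int_0^\infty W_t\,dt,\qquad R^*=2E\int_0^\infty\lceil W_t\rceil\,dt .$$

At least $\lceil W_t\rceil$ trips must go farther than $t$ from the depot. This standard counting argument gives

$$R\le R^*\le \mathrm{OPT}. \tag{1}$$

The length of an optimal TSP tour is also at most $\mathrm{OPT}$.

For real $x$, let $\{x\}$ be its fractional part and $\|x\|$ its distance to the nearest integer. The *circle* is $\mathbb R/\mathbb Z$. All constants implied by $O(\cdot)$ are absolute.

## 2. THE EXPECTED LENGTH OF A REARRANGED TOUR

A *rearrangement* cuts the list $1,\dots,n$ into consecutive pieces and permutes them, preserving the order within each piece. A rotation uses at most one cut.

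### 2.1. Decomposition Into Arcs

For $1\le i<n$, let

$$h_i=\tfrac12\big(r_i+r_{i+1}-d(i,i+1)\big).$$

The triangle inequality gives $0\le h_i\le\min(r_i,r_{i+1})$. At each level $t\ge0$, take the customers with $r_i>t$, and join $i$ to $i+1$ when $h_i>t$. The components are intervals of customers, which we call *arcs*. Any two arcs are disjoint or nested.

Let $w_A$ be the measure of the set of levels at which $A$ is a component. Then

$$\sum_{A\ni i}w_A=r_i,\qquad \sum_{A\ni i,i+1}w_A=h_i,\qquad \sum_Aw_A=\sum_i r_i-\sum_i h_i=\frac L2 . \tag{2}$$

Hence $\mu(A)=2w_A/L$ is a probability distribution on arcs. The arcs containing a given customer have mass at most $\varepsilon$. Consequently, two arcs drawn independently from $\mu$ intersect with probability at most $2\varepsilon$.

Put $q_A=Q^{-1}\sum_{i\in A}D_i$. Given a rearrangement and a demand realization, let $c_A$ count the cuts between customers of $A$, and let $F_A$ count the fills in $A$. The *excess* of $A$ is

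$$g_A=c_A+F_A-q_A.$$

**Proposition 1.** *In every realization, the distance traveled under a rearrangement is at most*

$$L+2\sum_Aw_A(c_A+F_A)=L+\frac2Q\sum_i r_iD_i+L\sum_A\mu(A)g_A. \tag{3}$$

**Proof.** Passing through the depot between successive pieces gives a walk of length $L$ plus $2h_i$ for each cut $(i,i+1)$. The rearranged tour is no longer than this walk. A fill at $i$ adds at most $2r_i$. Now apply (2). ∎

Measure demand in units of $Q$. Suppose a run of customers with total demand $q$ is entered after demand $P$ has been collected. The number of fills in the run, minus $q$, equals

$$\{P\}-\{P+q\}=\mathbf 1\big[\{P\}\ge1-\{q\}\big]-\{q\}. \tag{4}$$

A similar identity is used by Zhao and Xiao (2026, Lemma 8). Applying (4) to the $c_A+1$ parts of $A$ gives $g_A\le1+2c_A$. In a rotation, $g_A\le2$, because one part of a cut arc is entered with $P=0$.

### 2.2. Starting at the Two Ends of an Arc

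Each arc $B$ defines two rotations. One starts at the first customer of $B$, and the other at the customer that cyclically follows $B$. Let $G(B,A)$ be the sum of $g_A$ over these two rotations.

**Proposition 2.** *Let $A$ and $B$ be disjoint arcs. Let $P$ be the demand, in units of $Q$, lying strictly between them when moving cyclically forward from $B$ to $A$. Then $G(B,A)\le2$. If $G(B,A)>1$, then $\|q_A\|>\|q_B\|$, and $P$ lies in an interval of the circle of length $\|q_A\|-\|q_B\|$ that depends only on $q_A$ and $q_B$.*

**Proof.** Put $x=\{q_A\}$ and let $I=[1-x,1)$ on the circle. Neither rotation cuts $A$, so (4) gives

$$G(B,A)=\mathbf 1[P\in I]+\mathbf 1[P+q_B\in I]-2x.$$

This exceeds 1 only if $x<1/2$ and $P\in I\cap(I-q_B)$. In that case $x=\|q_A\|$. The intersection is empty if $\|q_B\|\ge x$, and is otherwise an interval of length $x-\|q_B\|$. ∎

## 3. LOWER BOUNDS

In our examples the tour alternates between distant pairs of customers, whose total demand slightly exceeds $Q$, and customers near the depot, whose demand is slightly below $Q$. A good sequence needs about one long trip per pair. Every rotation makes that trip, suffers one fill at the pair, and often suffers a second.

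### 3.1. The Comb

Fix $k\ge2$ and a large integer $H$. Consider the closed rectilinear polygon with successive corners

$$(0,0),(0,H),(2,H),(2,2),(4,2),(4,H),(6,H),(6,2),\dots,(4k-4,H),(4k-2,H),(4k-2,0).$$

It is a comb with $k$ teeth. Put the depot at the origin and a customer at every other lattice point of the polygon. Let $\tau$ follow the polygon in the order listed, so that $L=n+1=2kH+4k$. Consecutive points are at Euclidean distance 1, and all other pairs are farther apart. Thus $\tau$ is the unique optimal TSP tour, up to direction.

Let $X_j,Y_j$, for $1\le j\le k$, be bounded random positive integers whose law does not depend on $H$. Put $M=n+1$, and choose $Q$ larger than every possible value of $M\sum_j(X_j+Y_j)$. There are four kinds of customer.

- *Base* $j$ is at $(4j-1,2)$ for $j<k$, and at $(1,0)$ for $j=k$. Its demand is $Q-MY_j$.
- *Light* $j$ is at $(4j-3,H)$. Its demand is $MX_j$.
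- *Heavy* $j$ is at $(4j-4,H)$. Its demand is $Q-n_j$.
- All other customers are *plain* and have demand 1.

Here $n_j$ counts the plain customers between base $j-1$ and base $j$, with the depot serving as base 0. Every demand lies in $\{1,\dots,Q-1\}$, so Strategies **a** and **b** coincide. Heavy $j$ and light $j$ form *pair* $j$.

For $i\ne j$, with indices read cyclically, define

$$S_{ij}=\sum_{l=i}^{j-1}(X_l-Y_l),\qquad S'_{ij}=S_{ij}-X_i+X_j,$$

$$\lambda_i=\sum_{j\ne i}\Pr\{S_{ij}<0\},\qquad \lambda'_i=\sum_{j\ne i}\Pr\{S'_{ij}>0\},\qquad \lambda=\min_i\min(\lambda_i,\lambda_i').$$

**Proposition 3.** *Suppose that $|S_{ij}|<\min_lX_l$ for all $i\ne j$ in every realization. Then, as $H\to\infty$,*

$$\limsup\rho\le\frac1k,\qquad \liminf\frac{C(\tau)}{\mathrm{OPT}}\ge\frac{2k-1+\lambda_1}{k+1},\qquad \liminf\frac{C_H}{\mathrm{OPT}}\ge\frac{2k-1+\lambda}{k+1}.$$

**Proof.** The first claim follows from $r\le H+4k$ and $\mathrm{OPT}\ge L$.

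To bound OPT from above, visit the plain and heavy customers, then the light customers, and then the bases, each group in tour order. This sequence has length at most $L+2H+O(k)$. In the first group the vehicle fills exactly at the last plain customer preceding each base, and nowhere else. The light customers cause no fill, and each base causes at most one. All fills are therefore within distance $O(k)$ of the depot, and

$$\mathrm{OPT}\le2(k+1)H+O(k^2). \tag{5}$$

Now fix a rotation. Let $i$ be the index of the first light or base customer that it visits. Every pair $j\ne i$ is visited consecutively. Let $P$ and $P'$ be the cumulative demands just before and just after such a pair.

Each multiple of $Q$ strictly between $P$ and $P'$ causes either a round trip from the pair or a detour between its two members. It therefore costs at least $2H-1$. There is at least one such multiple, since $P'-P=Q-n_j+MX_j>Q$.

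Let $c$ count the heavy and base customers visited before the pair. Then

$$P=cQ+MZ+e,\qquad P'=(c+1)Q+M(Z+X_j)+e'.$$

Here $Z=S_{ij}$ if the first light or base customer is light $i$, and $Z=S_{ij}-X_i$ if it is base $i$. Each of $e,e'$ is a count of plain customers minus a sum of distinct terms $n_l$, so $|e|,|e'|\le n<M$.

If $Z<0<Z+X_j$, both $cQ$ and $(c+1)Q$ lie strictly between $P$ and $P'$. By the hypothesis, this condition is $S_{ij}<0$ in the first case and $S'_{ij}>0$ in the second.

Before detours, every rotation has length at least $L$. Hence

$$C_H\ge L+(2H-1)(k-1+\lambda).$$

For $\tau$ itself the same bound holds with $\lambda_1$ in place of $\lambda$. Dividing by (5) completes the proof. ∎

### 3.2. Choice of the Demands

**Theorem 1.** *For every $k\ge2$ there are comb instances with $\limsup\rho\le1/k$ and each of the following properties, where limits are taken as $H\to\infty$.*

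1. *All demands are deterministic, and $\liminf C(\tau)/\mathrm{OPT}\ge3-\frac5{k+1}$.*
2. *One demand takes two equally likely values, all others are deterministic, and $\liminf C_H/\mathrm{OPT}\ge\frac52-\frac4{k+1}$.*
3. *The demands are dependent, and $\liminf C_H/\mathrm{OPT}\ge\frac{11}4-\frac9{2(k+1)}$.*
4. *Provided $k=16m^2$ for a positive integer $m$, the demands are independent, and*
$$\liminf \frac{C_H}{\mathrm{OPT}}\ge\frac52+\frac{\sqrt k/64-4}{k+1}.$$

**Proof.** Put $x=7k^2$. For $\theta\in\{-k,k\}$, set

$$X_j=x+2j,\qquad Y_j=x+2j+1\ \ (j<k),\qquad Y_k=x+k+1-\theta.$$

Then

$$S_{ij}=i-j+\theta\,\mathbf 1[j<i],\qquad S'_{ij}=j-i+\theta\,\mathbf 1[j<i], \tag{6}$$

and the hypothesis of Proposition 3 holds. For $j>i$, both $S_{ij}<0$ and $S'_{ij}>0$. For $j<i$, the first inequality holds exactly when $\theta=-k$, and the second exactly when $\theta=k$.

*Case 1.* Fix $\theta$. Then $\lambda_1=k-1$.

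*Case 2.* Choose $\theta$ by a fair coin. Only base $k$ is random, and

$$\lambda_i=\lambda_i'=k-i+\frac{i-1}2\ge\frac{k-1}2 .$$

*Case 3.* In Case 2, shift the indices of the pairs $(X_j,Y_j)$ cyclically by an independent uniform amount. Every $\lambda_i$ and $\lambda_i'$ becomes the average of the values in Case 2, namely $3(k-1)/4$.

*Case 4.* Put $\beta=1/(128m)$ and $T=\{k-m+1,\dots,k\}$. Let $\Pr\{\theta=k\}=\frac12+\beta$. For $l\in T$, let $u_l,v_l$ be Bernoulli variables of mean $4\beta$, independent of each other and of $\theta$. Subtract $2ku_l$ from $X_l$ and $2kv_l$ from $Y_{l-1}$. Put $u_l=0$ for $l\notin T$.

The demands are independent, and $|S_{ij}|\le2k+2km<x-2k$, so Proposition 3 still applies. With probability at least $15/16$, all the Bernoulli variables vanish and (6) holds. Thus $\Pr\{S_{ij}<0\}$ and $\Pr\{S'_{ij}>0\}$ are both at least $15/16$ when $j>i$. When $j<i$, both are at least

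$$\tfrac{15}{16}\big(\tfrac12-\beta\big)\ge\tfrac12-\tfrac1{32}-\beta.$$

For $j<i$ with $j\notin T$ we need sharper estimates. Let $V=\sum_{l\in T,\,l>i}(v_l-u_l)$. This variable is symmetric, and $\kappa=\Pr\{V=0\}\ge15/16$. The two expressions in (6) change by $2k(V-u_i)$ and $2kV$, respectively. A nonzero change determines the sign of the expression. Otherwise $\theta$ does. It follows that

$$\Pr\{S'_{ij}>0\}=\tfrac12+\beta\kappa,\qquad \Pr\{S_{ij}<0\mid u_i=0\}=\tfrac12-\beta\kappa.$$

If $i\in T$, then also $\Pr\{S_{ij}<0\mid u_i=1\}\ge\Pr\{V\le0\}=\frac12+\frac\kappa2$, and hence $\Pr\{S_{ij}<0\}\ge\frac12+\beta\kappa$.

Now sum over $j$. For $i\notin T$, both $\lambda_i$ and $\lambda'_i$ exceed $(k-1)/2$ by at least $7m/16-\beta k=5m/16$. For $i\in T$, they exceed it by at least

$$\frac{15}{16}\beta(k-m)-m\Big(\frac1{32}+\beta\Big)\ge\frac{11m}{128}-\frac1{64}\ge\frac m{16}.$$

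Therefore $\lambda\ge(k-1)/2+\sqrt k/64$.

In all four cases, Proposition 3 gives the stated bound. ∎

Trying both directions of the tour does not remove the lower bound of $5/2$. Take $X_j=2^{k+1}$ and $Y_j=2^{k+1}\pm2^j$, with independent fair signs. Every nonempty sum of distinct terms $\pm2^j$ is symmetric, nonzero, and smaller than $2^{k+1}$ in absolute value. Pairs and bases alternate in either direction, so the proof of Proposition 3 applies to both with $\lambda=(k-1)/2$.

## 4. UPPER BOUNDS AND WORST CASE RATIOS

Until Section 4.4, the tour $\tau$ is arbitrary.

### 4.1. Arbitrarily Dependent Demands

**Theorem 2.** *For every joint distribution of the demands,*

$$C(\tau)\le(2-\varepsilon)L+R^*,\qquad C_H\le\Big(\frac74+\varepsilon\Big)L+R. \tag{7}$$

*Consequently, $C_H\le\frac{15}8L+R^*$.*

**Proof.** Under $\tau$ we have $c_A=0$ and $F_A\le\lceil q_A\rceil$. If level $t<r$ has $N_t$ arcs, they contain at most $\lceil W_t\rceil+N_t-1$ fills in total. Since $\int_0^rN_t\,dt=L/2$, Proposition 1 gives $C(\tau)\le2L-2r+R^*$. This is the first bound.

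For the second, we bound $G(A,B)+G(B,A)$ in every realization. If $A$ and $B$ are disjoint, Proposition 2 shows that each term is at most 2 and at most one exceeds 1. The sum is then at most 3.

Suppose $B\subseteq A$. In units of $Q$, let $u$ be the demand of the part of $A$ preceding $B$, and let $W$ be the total demand. By (4), starting at the first customer of $A$ gives $g_B\le\{u\}$, and starting after $A$ gives $g_B\le1$. Starting at the first customer of $B$ gives $g_A\le1+\{W-u\}-\{W\}$, and starting after $B$ gives $g_A\le2$. Since $\{u\}+\{W-u\}-\{W\}\le1$, the sum is at most 5.

Draw $B$ from $\mu$ and choose one of its two rotations by a fair coin. If $A$ is another independent draw, then

$$E[g_A]=\tfrac14E\big[G(A,B)+G(B,A)\big]\le\tfrac14(3+2\cdot2\varepsilon).$$

Proposition 1 gives the second bound. Averaging the two bounds, and using $C_H\le C(\tau)$ and $R\le R^*$, proves the last claim. ∎

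### 4.2. Independent Demands

If the demands were known, we could choose $B$ to maximize $\|q_B\|$. Proposition 2 would then give $G(B,A)\le1$ for every arc $A$ disjoint from $B$. With random demands the maximizing arc is unknown. However, the fluctuations that make it uncertain also spread out the cumulative demand, which is then unlikely to fall in the short interval of Proposition 2.

We use the Kolmogorov–Rogozin inequality (Rogozin 1961) in the following form. Let $\delta,\eta>0$. Suppose $U_1,\dots,U_N$ are independent real random variables, each lying in any given closed interval of length $\delta$ with probability at most $1-\eta$. Then their sum lies in any given closed interval of length $\delta$ with probability $O((\eta N)^{-1/2})$.

On the circle a sum can remain in a small subgroup, so we need a version with two alternatives.

**Proposition 4.** *Let $0<\eta\le1/2$ and $0<\delta\le1/2$. Let $Z=Z_1+\dots+Z_N$ be a sum of independent random variables on the circle, each lying in any given closed interval of length $\delta$ with probability at most $1-\eta$. Then one of the following bounds holds for all intervals $I$ of the circle:*

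$$\Pr\{Z\in I\}\le|I|+\tfrac12+\eta, \tag{8}$$

$$\Pr\{Z\in I\}\le\eta+O\!\left(\Big(1+\frac{|I|}\delta\Big)\frac{\log(1/\eta)}{\sqrt{\eta N}}\right). \tag{9}$$

**Proof.** Put $\phi_j=E[e^{2\pi \mathrm i Z_j}]$. Suppose first that $\prod_j|\phi_j|\le\eta$. Bound (8) is trivial for $|I|\ge1/2$. If $I$ has center $z$ and length $x<1/2$, then

$$(1+\cos\pi x)\Pr\{Z\in I\}\le E[1+\cos2\pi(Z-z)]\le1+\eta.$$

By convexity, $1/(1+\cos\pi x)\le\frac12+x$ on $[0,\frac12]$. This proves (8).

Suppose instead that $\prod_j|\phi_j|>\eta$, and put $\Lambda=\log(1/\eta)$. Write $\phi_j=|\phi_j|e^{2\pi \mathrm i z_j}$, and let $U_j\in(-\frac12,\frac12]$ represent $Z_j-z_j$. Since $1-\cos2\pi u\ge8u^2$ for $|u|\le\frac12$,

$$8\sum_jE[U_j^2]\le\sum_j(1-|\phi_j|)\le-\sum_j\log|\phi_j|\le\Lambda.$$

By Bernstein's inequality, $U=\sum_jU_j$ satisfies

$$\Pr\{|U-E[U]|>2\Lambda\}\le2\exp\Big(-\frac{4\Lambda^2}{\Lambda/4+4\Lambda/3}\Big)\le2\eta^2\le\eta.$$

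The values of $U$ within $2\Lambda$ of its mean for which $Z\in I$ can be covered by $O(\Lambda(1+|I|/\delta))$ intervals of length $\delta$. The $U_j$ satisfy the hypothesis of the Kolmogorov–Rogozin inequality. Applying it to each covering interval proves (9). ∎

**Theorem 3.** *If the demands are independent, then*

$$C_H\le\Big(\frac32+O(\varepsilon^{1/8})\Big)L+R.$$

**Proof.** Put $m=\lfloor\varepsilon^{-1/8}\rfloor$ and $\eta=1/m$, so that $\varepsilon\le\eta^8$. If $m<8$, the claim follows from Theorem 2. Assume $m\ge8$. By Proposition 1, it suffices to find a rotation with

$$\sum_A\mu(A)E[g_A]\le\tfrac12+O(\eta). \tag{10}$$

*Step 1. Divide the tour into blocks.* Let $a_i$ be the mass of the arcs whose first customer is smaller than $i$. Put customer $i$ in block $\min(m,\lfloor ma_i\rfloor+1)$. The blocks are intervals, and the arcs beginning in any one block have mass at most $\eta+\varepsilon\le2\eta$.

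Call an arc *local* if it lies within a block. Every other arc crosses a block boundary, so the nonlocal arcs have mass at most $m\varepsilon\le\eta$.

*Step 2. Find a block with many fluctuations.* For each arc $A$, let $\delta_A$ be the smallest radius of a closed interval of the circle that contains $q_A$ with probability at least $1-\eta$. The minimum exists because $q_A$ has finite support. Let $z_A$ be the center of such an interval.

Let $\delta\ge0$ be the smallest number for which the arcs with $\delta_A>\delta$ have mass at most $2\eta$. The arcs with $\delta_A\ge\delta$ then have mass at least $2\eta$, and the local ones among them have mass at least $\eta$. Some block $J$ therefore contains such arcs of total mass at least $\eta^2$.

Averaged over levels $t\in[0,r)$, the number of these arcs of $J$ that are components at level $t$ is at least $\eta^2L/(2r)\ge m^6$. Components at one level are disjoint. Hence $J$ contains disjoint arcs $A_1,\dots,A_N$ with $N\ge m^6$ and $\delta_{A_j}\ge\delta$.

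Put $Z=\sum_jq_{A_j}$. The summands are independent. If $\delta>0$, an interval of length $\delta$ has radius smaller than every $\delta_{A_j}$, so Proposition 4 applies to $Z$.

*Step 3. Suppose that $\delta>0$ and (8) holds.* Start at the first customer of $J$. For a local arc $A$ outside $J$, the demand collected before $A$ is $Z+P'$, where $Z$ is independent of $(P',q_A)$. Conditioning on $(P',q_A)$ and applying (4) and (8) gives $E[g_A]\le\frac12+\eta$. The remaining arcs have mass at most $3\eta$ and excess at most 2. This proves (10).

*Step 4. Suppose that $\delta=0$ or (9) holds.* Renumber the blocks cyclically so that $J$ is last, and let $b(A)$ be the block number of a local arc $A$. Call $A$ *regular* if it is local, lies outside $J$, and has $\delta_A\le\delta$. The regular arcs have mass at least $1-5\eta>0$. Choose a regular arc $B$ that maximizes

$$\|z_B\|+2\delta\,b(B).$$

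Let $A$ be a regular arc in a different block. Except on an event of probability at most $2\eta$, both $q_A$ and $q_B$ lie within $\delta$ of their centers. In that case,

$$\|q_A\|-\|q_B\|\le\|z_A\|-\|z_B\|+2\delta\le2\delta\big(b(B)-b(A)+1\big). \tag{11}$$

If $\delta=0$ or $b(A)>b(B)$, the right side is nonpositive, and Proposition 2 gives $G(B,A)\le1$.

Otherwise $\delta>0$ and $b(A)<b(B)$, so the path forward from $B$ to $A$ passes through all of $J$. The demand between the two arcs is $Z+P'$, where $Z$ is independent of $(P',q_A,q_B)$. Condition on values of this triple that satisfy (11). By Proposition 2, the event $G(B,A)>1$ confines $Z$ to a fixed interval of length at most $2\delta m$. By (9), its probability is at most

$$\eta+O\big(m^{-3/2}\log m\big)=O(\eta).$$

In either case $E[G(B,A)]\le1+O(\eta)$, since $G(B,A)\le2$. The arcs that are not regular, or that lie in the block of $B$, have mass at most $7\eta$ and satisfy $G(B,A)\le4$. Therefore

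$$\sum_A\mu(A)E[G(B,A)]\le1+O(\eta),$$

and one of the two rotations of $B$ satisfies (10). ∎

### 4.3. A Heuristic With Several Cuts

The extra term $L/2$ comes from restricting the sequence to rotations. The following heuristic uses the customers' own demands to imitate the random initial load of Gupta, Nagarajan and Ravi. It needs no information about the demand distribution.

**Shuffle Heuristic**

*Step 1.* Put $p=\lfloor\varepsilon^{-1/7}\rfloor$ and $N=p^3$. Draw arcs $B_1,\dots,B_N$ independently from $\mu$. If two of them intersect, return $\tau$.

*Step 2.* Toss a fair coin for each drawn arc. Visit the arcs that received heads, then all customers outside the drawn arcs, and then the arcs that received tails. Use the order of $\tau$ within each group.

**Theorem 4.** *For every joint distribution of the demands, the sequence $\nu$ returned by the shuffle heuristic satisfies*

$$E[C(\nu)]\le\big(1+O(\varepsilon^{1/7})\big)L+R.$$

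**Proof.** Fix the demands and draw one more arc $A$ independently from $\mu$. By Proposition 1, it suffices to show that $E[g_A]\le9/p$.

Two of the $N+1$ arcs intersect with probability at most $N(N+1)\varepsilon$. There are at most $2N$ cuts, so $E[c_A]\le2N\varepsilon$. Since $g_A\le1+2c_A$, this event contributes at most $6p^6\varepsilon\le6/p$.

Suppose the arcs are disjoint. Put $x_0=\{q_A\}$ and $x_j=\{q_{B_j}\}$, and let $Z$ be the sum of the $x_j$ that received heads. By (4),

$$g_A=\lfloor z+Z+x_0\rfloor-\lfloor z+Z\rfloor-x_0,$$

where $z$ does not depend on the coins.

Sort $x_0,\dots,x_N$ in increasing order, breaking ties at random, and put $\ell=p^2$. If fewer than $\ell$ values follow $x_0$, use $g_A\le1$ and set $\Delta=0$. Otherwise let $x_0+\Delta$ be the $\ell$th value after $x_0$. Among the coins of these next $\ell$ values, change a uniformly chosen tail to a head, and call the resulting sum $Z'$. If there is no tail, put $Z'=Z+x_0$. Then

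$$Z+x_0\le Z'\le Z+x_0+\Delta.$$

Before and after the change, the set of heads among these coins is uniform given its size. The total variation distance between the laws of $Z$ and $Z'$ is therefore at most that between a Binomial$(\ell,\frac12)$ variable and its shift by one. This equals the largest binomial probability, which is at most $\ell^{-1/2}$. Averaging over the coins gives

$$E[g_A]\le E\lfloor z+Z'\rfloor-E\lfloor z+Z\rfloor-x_0\le\Delta+E\big[\{z+Z\}-\{z+Z'\}\big]\le\Delta+1/p.$$

These upper bounds are nonnegative, so we may average them over all draws of the arcs, disjoint or not. The rank of $x_0$ is then uniform and independent of the sorted values. Fewer than $\ell$ values follow it with probability $\ell/(N+1)\le1/p$. Also $E[\Delta]\le\ell/(N+1)$, since each gap between consecutive values is counted for at most $\ell$ ranks. The disjoint case thus contributes at most $3/p$. ∎

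### 4.4. The Worst Case Ratios

**Theorem 5.** *Let $\tau$ be an optimal TSP tour.*

1. *For independent demands, $C_H/\mathrm{OPT}\le\frac52+O(\rho^{1/8})$. There are Euclidean instances with independent demands and arbitrarily small $\rho$ for which $C_H/\mathrm{OPT}\ge\frac52+\sqrt\rho/100$. The asymptotic ratio is exactly $5/2$.*
2. *For arbitrarily dependent demands, $C_H/\mathrm{OPT}\le\min\big(\frac{11}4+\rho,\frac{23}8\big)$. The asymptotic ratio is exactly $11/4$.*
3. *The supremum of $C(\tau)/\mathrm{OPT}$ is 3. It is approached by deterministic instances with $\rho\to0$.*
4. *For arbitrarily dependent demands, the shuffle heuristic has expected ratio at most $2+O(\rho^{1/7})$.*

**Proof.** For $0<\gamma\le1$,

$$\varepsilon^\gamma L=(2r)^\gamma L^{1-\gamma}\le\rho^\gamma\,\mathrm{OPT}.$$

The upper bounds now follow from (1) and Theorems 2, 3 and 4. The lower bounds follow from Theorem 1, by choosing $k$ large and then $H$ large. ∎

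For an $\alpha$-approximate tour and independent demands, Theorem 3 gives the ratio $1+3\alpha/2+O(\alpha\rho^{1/8})$. With Christofides' tour this tends to $13/4$, compared with the earlier guarantee of 4.

Zhao and Xiao (2026, Lemma 7) construct in polynomial time a tour whose length, for every demand vector, is at most twice the cost of the best routing that visits all customers, minus $(2/Q)\sum_ir_iD_i$. Taking expectations gives $L+R\le2\,\mathrm{OPT}$. Shuffling that tour therefore achieves the expected ratio $2+O(\rho^{1/7})$ in polynomial time, with a vehicle that starts empty.

Bertsimas's Theorem 4 also gives the ratio $Q+1$ for an optimal probabilistic TSP tour under Strategy **b**. The best constant independent of $Q$ is 3 there as well. Apply (3), with $g_A\le1$, to the subsequence of customers having positive demand. The expected cost is at most $R$ plus twice the probabilistic TSP optimum. Both $R$ and that optimum are lower bounds on the optimal cost under Strategy **b** (Bertsimas 1992, Proposition 2). Case 1 of Theorem 1 shows tightness, because all its demands are positive.

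## 5. CONCLUDING REMARKS

When the optimal cost is large relative to any single round trip, rotating an optimal tour reduces its worst case ratio from 3 to $11/4$. Independence of the demands reduces it further to $5/2$, and one random customer suffices to prevent any improvement on that value. A guarantee of 2 can be recovered within the same model by allowing more cuts.

Three questions remain. The first is the exact order of the correction to $5/2$, which lies between $\rho^{1/2}$ and $\rho^{1/8}$. The second is the supremum of the ratio over all instances with independent demands, without restriction on $\rho$. We have shown that it is strictly greater than $5/2$ and at most $23/8$. The third is whether the asymptotic ratio of the cyclic heuristic falls below $5/2$ when every demand is deterministic.
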